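# Quantifying the Reward Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The known forms of the reward hypothesis say when a goal is exactly a sum of Markov rewards. We ask how well reward can express an expected-utility goal that is not. The answer is governed by the value of memory. If, over $n$ steps, Markov policies come within $\varepsilon$ of a $[0,1]$-valued goal's optimum in every environment, then one Markov reward expresses the goal to within $O(\varepsilon\log^2 n\,\log(2/\varepsilon))$ in all environments at once. The horizon cannot be removed from this bound. There are goals that Markov agents achieve with vanishing loss, although every Markov reward makes a constant error.

## 1. Introduction

Sutton (2004) proposed that goals can be "well thought of" as the maximization of expected cumulative reward. Bowling et al. (2023) gave this claim an exact form. A preference over distributions of histories has a Markov reward and a transition-dependent discount if and only if it satisfies the von Neumann–Morgenstern (vNM) axioms and Temporal $\gamma$-Indifference.

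The last axiom is a system of equalities, and almost any perturbation of a goal breaks it. A designer who cares slightly about consistency or variety is already outside the theorem. That designer needs to know how much is lost by using a reward anyway.

Part of the loss has nothing to do with reward. A Markov reward is always maximized by a Markov policy, so it cannot do better than the best agent that ignores its past. Our question is whether reward adds a further loss of its own. It easily might. The best Markov policy is chosen separately for each environment, with knowledge of the dynamics and of the true goal. The reward is chosen once, before any environment is given.

We show that reward does add a loss, and that the factor is polylogarithmic.

- For every vNM goal with utilities in $[0,1]$, the loss of the best reward is at most $O(\log^2 n\,\log(2/\varepsilon))$ times the loss $\varepsilon$ of the best Markov policies. No temporal axiom is assumed, and the bound is independent of the number of observations (Theorem 3.1).
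- If the discount is given and the goal is pursued alongside other rewards, the factor is at most $23\lceil\log_2 n\rceil$ (Theorem 4.1).
- In both settings the factor can be as large as $c\log n/\log\log n$ (Theorem 6.1).

## 2. The Approximate Reward Hypothesis

### 2.1 Goals as Utilities

We use the objective goals setting of Bowling et al., with a finite horizon $n\ge2$. At each step a designer observes a letter from a finite set $\mathcal T$. We write $d=\lceil\log_2n\rceil$ and $\operatorname{osc}f=\max f-\min f$. The symbols $C$ and $c$ denote positive absolute constants, which may change from line to line. Unmarked logarithms are natural.

**Assumption 1 (Goals).** A goal is a vNM preference on distributions over $\mathcal T^n$. We identify it with a utility $u:\mathcal T^n\to\mathbb R$, which may be any function, and write $u(P)$ for its expectation under $P$.

An *environment* has disjoint finite state sets for the steps $1,\dots,n$, an initial distribution, and a finite set of actions at each state. At step $i$ the agent sees $s_i$ and takes $a_i$. The letter $x_i$ and the next state are then drawn from a distribution determined by $(s_i,a_i)$. A *policy* may randomize and may use all past states, actions and letters. A *Markov policy* may randomize but uses only $s_i$.

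### 2.2 The Error of Reward

**Assumption 2 (Returns).** A Markov reward consists of functions $r_i:\mathcal T\to\mathbb R$ and discounts $\gamma_i:\mathcal T\to[0,1]$ (White, 2017). Its *return* is

$$G(x)=\sum_{i=1}^n\Gamma_i(x)\,r_i(x_i),\qquad \Gamma_i(x)=\prod_{j<i}\gamma_j(x_j).$$

Rewards may depend on the step, as states do. We define

$$\operatorname{err}(u)=\inf_G\ \operatorname{osc}(u-G).$$

This is exactly the worst-case regret of the best reward. Indeed, linear programming duality gives, for each return $G$,

$$\max\{u(Q)-u(P):G(P)\ge G(Q)\}=\min_{\lambda\ge0}\operatorname{osc}(u-\lambda G).$$

The left side bounds the regret of any $G$-optimal policy in any environment. It is attained when the environment offers a single choice between $P$ and $Q$. Since $\lambda G$ is again a return, the infimum over $G$ is $\operatorname{err}(u)$.

## 3. The Value of Memory

**Definition 1.** The *value of memory* of a goal is

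$$\operatorname{mem}(u)=\sup_{\text{environments}}\Big(\max_{\pi}\mathbb E_\pi u-\max_{\pi\text{ Markov}}\mathbb E_\pi u\Big).$$

By backward induction, every return is maximized by a Markov policy. Hence $\operatorname{mem}(u)\le\operatorname{err}(u)$.

For a converse, one could bound how much the past alters preferences over the future at each step, and then add the bounds. This loses a factor of order $n$.

**Example 1.** Let $\mathcal T=\{0,1\}$ and $u(x)=\frac1n\sum_{i<n}\mathbf 1[x_i=x_{i+1}]$. Changing the past changes the utility difference between two futures by at most $2/n$. Now compare a fair lottery over the two constant histories with a fair lottery over the two alternating ones. Every undiscounted return values them equally, but their utilities differ by $1-1/n$.

Our main result avoids this loss by using environments that test many steps at once. Its proof is in Appendix B.

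**Theorem 3.1 (Approximate Markov Reward Theorem).** *Let $u:\mathcal T^n\to[0,1]$ and $0<\varepsilon\le1$. If $\operatorname{mem}(u)\le\varepsilon$, then*

$$\operatorname{err}(u)\le C\,\varepsilon\,\log^2n\,\log(2/\varepsilon).$$

The hypothesis mentions neither reward nor discount. Both are recovered from the fact that forgetting is cheap. The resulting return ranks any two distributions correctly when their utilities differ by more than the bound, so its guarantee also holds in partially observable environments.

## 4. Fixed Discounts

Temporal $\gamma$-Indifference is stated for a given discount, and we next treat that case. Fix $\gamma_i:\mathcal T\to(0,1]$. Let $\operatorname{err}_\gamma(u)$ be the least value of $\operatorname{osc}(u-G)$ over returns with this discount.

Suppose also that the goal is pursued alongside other tasks. The environment now includes a *background reward* $\rho(s,a)\in\mathbb R$, and policies are scored by $u+\sum_i\Gamma_i\,\rho(s_i,a_i)$. Let $\operatorname{mem}_\gamma(u)$ be the supremum of the value of memory over all such environments. The subscript $1$ denotes $\gamma\equiv1$.

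**Theorem 4.1.** *For every $u:\mathcal T^n\to\mathbb R$ and every positive discount $\gamma$,*

$$\operatorname{mem}_\gamma(u)\le\operatorname{err}_\gamma(u)\le23\lceil\log_2n\rceil\operatorname{mem}_\gamma(u).$$

Both upper bounds rest on one operation. Let $\mu_I$ be a distribution of the letters in an interval $I$. Split $I$ into nonempty left and right parts $L$ and $R$, and put $\gamma(x_L)=\prod_{i\in L}\gamma_i(x_i)$. To *cut* $\mu_I$ is to replace it by the product of its $L$-marginal with the $R$-marginal of the distribution proportional to $\gamma(x_L)\mu_I(x)$.

A *cut pair* $(\mu,\mu')$ consists of a product $\mu=\bigotimes_I\mu_I$ over a partition of the steps into intervals, called blocks, and the result $\mu'$ of cutting some of the blocks once each. Any number of such cuts costs only one value of memory.

**Lemma 4.2.** *Every cut pair satisfies $u(\mu)-u(\mu')\le\operatorname{mem}_\gamma(u)$.*

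For a distribution $P$ and a set $\mathcal C\subseteq\{1,\dots,n-1\}$ of cut points, let $P^{\mathcal C}=\bigotimes_IP_I$. Here $I$ ranges over the resulting blocks, and $P_I$ is the law of $x_I$ under the distribution proportional to $\Gamma_{\min I}(x)P(x)$. Thus $P^\emptyset=P$, and adding a point to $\mathcal C$ cuts the block that contains it. Write $P^\times$ for the result of making all cuts.

**Lemma 4.3 (Decoupling).** *Let $w$ and $m\ge0$ be functions on $\mathcal T^n$ with $w(\mu)-w(\mu')\le m(\mu)$ for every cut pair. For any $P$, put $m^*=\max_{\mathcal C}m(P^{\mathcal C})$. Then*

$$-(21d+1)\,m^*\le w(P)-w(P^\times)\le d\,m^*.$$

The left inequality is the substantial one. The hypothesis says only that cutting cannot hurt much, and the conclusion is that it cannot help much either. Appendix A contains the proofs.

## 5. History and Related Work

### 5.1 Exact Representations

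Pitis (2019), Shakerinava and Ravanbakhsh (2022), and Bowling et al. (2023) derive rewards from exact axioms. Shakerinava et al. (2025) drop continuity and obtain lexicographic rewards. Abel et al. (2021) and Skalse and Abate (2023) exhibit tasks that have no Markov reward. Abel and Ho (2026) survey these results.

The closest result to ours is due to Kozachinskiy (2021). He shows that a continuous payoff on infinite words has positional optimal strategies in every MDP if and only if it is a sum with letter-dependent discounts. The idea of deducing reward from the sufficiency of Markov policies is therefore his. The limit $\varepsilon\to0$ of Theorem 3.1 is a finite-horizon counterpart of his theorem. Our contribution is the case $\varepsilon>0$, where the dependence on the horizon is the main difficulty.

### 5.2 Stability

Kalton and Roberts (1983) show that a set function that is nearly additive on all disjoint pairs is near an additive one, with a universal constant. Example 1 shows that near-additivity between past and future is not enough. Chambers and Echenique (2025) obtain approximate representations from approximate axioms, including for dated rewards. Lattimore and Hutter (2011) bound the regret caused by perturbing a time-consistent discount.

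Several of our tools have precedents. Comparing a distribution with the product of its marginals is the subject of the correlation gap (Agrawal et al., 2010). Repeatedly correcting an approximate homomorphism follows Kazhdan (1982). Slowly drifting noise is used to limit switching by Devroye et al. (2013). Lemma 4.3 uses a theorem of Luczak and Winkler (2004).

## 6. A Challenge to the Reward Hypothesis

Consider an agent that should work in long uninterrupted stretches. Let $\mathcal T=\{0,1\}$, and let $\ell_k(x)$ be the number of consecutive ones immediately before step $k$. The *streak goal* is

$$u_{\rm str}(x)=\frac1n\sum_{k=1}^n\log\big(1+\ell_k(x)\big).$$

**Theorem 6.1.** *Let $n$ be a sufficiently large power of two. Then*

$$\operatorname{mem}_1(u_{\rm str})\le C\log\log n,\qquad\operatorname{err}_1(u_{\rm str})\ge\tfrac12\log n-1.$$

*Moreover, the $[0,1]$-valued goal $u^*(x)=\big(u_{\rm str}(x)/\log n+100x_n\big)/101$ satisfies*

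$$\operatorname{mem}(u^*)\le C\,\frac{\log\log n}{\log n},\qquad\operatorname{err}(u^*)\ge\frac1{505}.$$

In every environment, some Markov policy is almost optimal for $u^*$. Yet for every Markov reward, with any discount, there is an environment in which one of its maximizers loses a constant. The proof is in Appendix C.

## 7. Conclusion

For vNM goals, the error of reward and the value of memory agree up to polylogarithmic factors, and some such factor is necessary. For a given discount, the worst-case factor is $(\log n)^{1+o(1)}$. When the discount must also be found, a gap remains between $\log n/\log\log n$ and $\log^2n\,\log(2/\varepsilon)$. We have not treated preferences that violate the vNM axioms, or the further requirement that rewards be the same at every step.

## A. Proofs for Fixed Discounts

**Proof of Theorem 4.1.** A return plus a background reward with the same discount is maximized by a Markov policy. This gives the first inequality.

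By linear programming duality, $\operatorname{err}_\gamma(u)$ is the maximum of $u(P)-u(Q)$ over pairs that agree on $\mathbb E[\Gamma_i\mathbf 1\{x_i=t\}]$ for all $i$ and $t$. Such pairs have $P^\times=Q^\times$. Lemmas 4.2 and 4.3 give $u(P)-u(Q)\le(22d+1)\operatorname{mem}_\gamma(u)$. ∎

**Proof of Lemma 4.2.** Write $x=(\xi,y)$, where $y$ lists the letters in the right parts of the cut blocks and $\xi$ lists the rest.

The environment emits each left part and each uncut block independently, according to $\mu$. At the start of each right part, the agent chooses the word to be emitted there. The state holds the step, the agent's past choices, and the word currently being emitted. At a decision it holds nothing about $\xi$, so $y$ is independent of $\xi$ under every Markov policy.

At the last step, pay the background reward

$$\rho(y)=-\,\mathbb E_\xi u(\xi,y)\big/\mathbb E_\xi\Gamma_n(\xi,y).$$

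Every Markov policy then has value zero. Some Markov policy produces $\mu'$, and some policy with memory produces $\mu$.

Cutting a block preserves $\mathbb E[\gamma(x_L)f(x_R)]$ for every $f$. The blocks are independent and step $n$ lies in no left part, so $\mathbb E[\Gamma_n\rho(y)]$ is the same under $\mu$ and $\mu'$. The policy with memory therefore has value $u(\mu)-u(\mu')$. ∎

**Proof of Lemma 4.3.** Put $g(\mathcal C)=w(P^{\mathcal C})$. Bisecting all blocks of length at least two, $d$ times over, gives the right inequality.

*Completing a random set of cuts.* Let $\mathcal D$ consist of new cut points, at most one in each block of $\mathcal C$. Let $\widetilde{\mathcal D}$ be a uniformly random subset of $\mathcal D$. We claim that

$$g(\mathcal C\cup\mathcal D)-\mathbb E\,g(\mathcal C\cup\widetilde{\mathcal D})\le m^*.\tag{1}$$

For each block $I=L\cup R$ split by $\mathcal D$, independently draw $X\sim P_I$ and $X'$ from the law proportional to $\gamma(x_L)P_I(x)$. Shuffle them into a pair $(x^0,x^1)$ with $X=x^b$, where $b$ is a fair bit, and condition on all these pairs.

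The conditional probability of $b$ is proportional to $1/\gamma(x^b_L)$, so weighting by $\gamma(X_L)$ makes $b$ uniform. Let $\mu_I$ be the conditional law of $(X_L,X'_R)$. Cutting $\mu_I$ then gives $X_L$ followed by an independent fair choice between $X_R$ and $X_R'$. On the other blocks, let $\mu_I=P_I$.

Averaged over the pairs, $\mu$ becomes $P^{\mathcal C\cup\mathcal D}$ and $\mu'$ becomes $\mathbb E\,P^{\mathcal C\cup\widetilde{\mathcal D}}$. Averaging the hypothesis gives (1).

*Trees.* Index repeated bisection of $\{1,\dots,n\}$ by the infinite binary tree. A node carries the cut that bisects its interval. It carries no cut if bisection has already reached a single step.

A *subtree* is a finite, possibly empty, set of nodes closed under ancestors. We apply $g$ to subtrees through their cuts. Inequality (1) holds whenever each node of $\mathcal D$ can be added to the subtree on its own.

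We use the following theorem of Luczak and Winkler (2004): there is a random chain $\tau_0\subset\tau_1\subset\cdots$ in which each $\tau_k$ is uniform among the subtrees with $k$ nodes.

Let $p$ be a distribution on sizes. Take all nodes of depth less than $j$, and attach at each node of depth $j$ an independent uniform subtree with size drawn from $p$. Let $H_j(p)$ be the expected value of $g$.

Suppose $f_k\ge0$, $f_{-1}=0$ and $f_{k-1}+f_k\le p_k$ for all $k$. Put $p'_k=p_k+f_{k-1}-f_k$. Then

$$H_j(p')-H_j(p)\le m^*.\tag{2}$$

To see this, draw an independent chain at each node of depth $j$. With probability $2f_k$, attach $\tau_k$ and put the node of $\tau_{k+1}\setminus\tau_k$ into $\mathcal D$. With probability $p_k-f_{k-1}-f_k$, only attach $\tau_k$. Adding $\widetilde{\mathcal D}$ produces sizes with law $p$, and adding $\mathcal D$ produces $p'$. Averaging (1) gives (2).

*Advancing one level.* Grow a random subtree by including the root with probability $1/4$, and each child of an included node independently with probability $1/4$. Given its size, this subtree is uniform. The size has mean $1/2$ and law

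$$\nu_k=\mathrm{Cat}_k\,(1/4)^k(3/4)^{k+1},$$

where $\mathrm{Cat}_k$ is the Catalan number. In particular $\nu_{k+1}\le\frac34\nu_k$.

Let $\nu^+$ be $\nu$ conditioned on a positive size, so that $\nu^+_k=4\nu_k$ for $k\ge1$. The conditioned subtree is a root with two independent unconditioned subtrees. Hence $H_j(\nu^+)=H_{j+1}(\nu)$.

Put $F_k=3\sum_{i>k}\nu_i$ for $k\geq 0$ and $F_{-1}=0$. Then $\nu_k^+-\nu_k=F_{k-1}-F_k$. Also $F_0=\nu_0$, and $F_{k-1}+F_k\le21\nu_k$ for $k\ge1$. So (2) applies with $f=F/21$ at each of $p=\nu+\frac s{21}(\nu^+-\nu)$, for $s=0,\dots,20$. We conclude that

$$H_{j+1}(\nu)-H_j(\nu)\le21m^*.$$

By (1), adding a single node raises $g$ by at most $2m^*$. Since $\nu$ has mean $1/2$, we get $H_0(\nu)\le w(P)+m^*$. Finally, $H_d(\nu)=w(P^\times)$. ∎

## B. Proof of the Main Theorem

Without background rewards, the payment in Lemma 4.2 must come from the goal itself. We will pay with a lottery between a good and a bad ending.

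For an affine map $f(z)=\alpha+\beta z$, write $|f|=|\alpha|+|\beta|$. Given affine maps $\psi_i(t)$, write $\psi_x=\psi_1(x_1)\circ\cdots\circ\psi_N(x_N)$. If their slopes lie in $[0,1]$, then $(x,z)\mapsto\psi_x(z)$ is a return. We use two lemmas, which are proved after the theorem.

**Lemma B.1.** *Let $\operatorname{mem}(u)\le\varepsilon$ with $\varepsilon>0$. Let $h,h'$ be prefixes of equal length, and let $g^+,g^-$ be suffixes. Put $\Phi_h(z)=(1-z)u(hg^-)+z\,u(hg^+)$, and define $\Phi_{h'}$ likewise. Suppose $\Phi_h$ has slope $S\ge4\varepsilon$ and $\Phi_{h'}$ has slope at most $S$. Then the slope of $\Phi_{h'}$ is at least $-2\varepsilon$. Whenever $u(hg)=\Phi_h(\lambda)$,*

$$|u(h'g)-\Phi_{h'}(\lambda)|\le8\varepsilon(1+|\lambda|).$$

**Lemma B.2.** *Let $N\le n$ and $\varepsilon>0$. For $x\in\mathcal T^N$, let $\varphi_x$ be an affine map of slope at most $1$ that sends $[0,1]$ into $[-4,4]$. Suppose $\varphi_o=\mathrm{id}$ for some word $o$. Suppose also that the goal $(x,z)\mapsto\varphi_x(z)$ on $\mathcal T^N\times\{0,1\}$ has value of memory at most $\varepsilon$. Then there are affine maps $\psi_i(t)$ with slopes in $[0,1]$ such that $|\varphi_x-\psi_x|\le C\varepsilon d^2$ for all $x$.*

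**Proof of Theorem 3.1.** For each $k$, choose a prefix $h_k$ of length $k$ that maximizes the oscillation of $v_k=u(h_k\,\cdot)$. Call this oscillation $S_k$. Then $1\ge S_0\ge\dots\ge S_n=0$. Let $e_k$ be the uniform distance from $v_k$ to the returns on steps $k+1,\dots,n$, so that $\operatorname{err}(u)\le2e_0$.

We may assume $S_0\ge100\varepsilon$. Let $q$ be the last index with $S_q\ge100\varepsilon$. Then $v_q$ is within $100\varepsilon$ of a function of its first letter, so $e_q\le100\varepsilon$.

For $l\le q$, let $g_l^+$ and $g_l^-$ maximize and minimize $v_l$, and use them to define $\Phi_h$ for prefixes of length $l$. Put $\lambda_l=(v_l-\min v_l)/S_l$. Lemma B.1 shows that every such $\Phi_h$ has slope in $[-2\varepsilon,S_l]$, and that

$$|u(hg)-\Phi_h(\lambda_l(g))|\le16\varepsilon\quad\text{for all }g.\tag{3}$$

Suppose $k<l\le q$, and either $l=k+1$ or $S_l\ge S_k/2$. We claim that

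$$e_k\le e_l+C\varepsilon d^2.\tag{4}$$

We first approximate the maps $\Phi_{h_kx}$, for $x\in\mathcal T^{l-k}$, to within $C\varepsilon d^2$ by maps $\Psi_x=\alpha+\beta\psi_x$. Here $\alpha,\beta$ are constants and the $\psi_i(t)$ have slopes in $[0,1]$. If $l=k+1$, it suffices to raise negative slopes to zero.

Otherwise, write $h_l=h'x'$ with $|h'|=k$. Applying (3) at $k$ gives

$$S_l-32\varepsilon\le\operatorname{slope}(\Phi_{h'})\,\big(\lambda_k(x'g_l^+)-\lambda_k(x'g_l^-)\big).$$

The left side exceeds $2\varepsilon$, so both factors on the right are positive. Hence $\Phi_{h_kx'}$ has slope at least $S_l-32\varepsilon\ge S_k/4$. Choose $o$ to maximize the slope $\beta$ of $\Phi_{h_ko}$, and put

$$\alpha=\Phi_{h_ko}(0),\qquad\varphi_x=(\Phi_{h_kx}-\alpha)/\beta.$$

Any environment for $\varphi$ becomes one for $u$ by emitting $h_k$ first and $g_l^\pm$ last. Lemma B.2 therefore applies with $\varepsilon/\beta$, and it supplies $\Psi$.

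Now take a return $V$ with $\|V-v_l\|_\infty=e\le S_l$, and put $\Lambda=(V-\min v_l)/S_l$, which has values in $[-1,2]$. The function $\Psi_x(\Lambda(g))$ is a return. It differs from $\Phi_{h_kx}(\Lambda(g))$ by at most $C\varepsilon d^2$. The latter differs from $v_k(xg)$ by at most $e+16\varepsilon$. Letting $e$ tend to $e_l\le S_l/2$ proves (4).

Starting at $k=0$, move to the last $l\le q$ with $S_l\ge S_k/2$. If $l<q$, move one more step, and repeat. Each full round halves $S_k$, so we reach $q$ after $O(\log(2/\varepsilon))$ uses of (4). ∎

**Proof of Lemma B.1.** Consider the environment that emits $h$ or $h'$ with equal probability, enters a common state, and offers two lotteries over suffixes. Any signed measure $\sigma$ of total mass zero is $\|\sigma\|_1/2$ times a difference of two lotteries. It follows that

$$\min\{u(h\sigma),\,-u(h'\sigma)\}\le\varepsilon\|\sigma\|_1.$$

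Taking $\sigma=g^+-g^-$ gives the bound on the slope.

Next let $\sigma_0=\pm\big(g-\lambda g^+-(1-\lambda)g^-\big)$, with the sign chosen so that $u(h'\sigma_0)=-E\le0$. We have $u(h\sigma_0)=0$. The measure $\sigma_0+\frac E{2S}(g^+-g^-)$ has value $E/2$ after $h$ and at most $-E/2$ after $h'$. Hence

$$E/2\le\varepsilon(2+2|\lambda|)+\varepsilon E/S\le2\varepsilon(1+|\lambda|)+E/4.\qquad∎$$

**Proof of Lemma B.2.** Let $\kappa\le1/100$ be a small absolute constant. Until the last line of the proof, the constants $C$ do not depend on $\kappa$. Put

$$\delta=\kappa/d,\qquad D=\varepsilon d/\kappa,\qquad\Delta=D/\delta=\varepsilon d^2/\kappa^2.$$

We have $|\varphi_x|\le12$. If $\Delta>\kappa$, then $\psi=\mathrm{id}$ suffices. So assume $\Delta\le\kappa$, and note that $\varepsilon\le\kappa D$.

A *subword* of $x$ is obtained by replacing some of its letters with those of $o$. Split $x$ at any point into subwords $x'$, which keeps the left part, and $x''$, which keeps the right part. Apply Lemma B.1 with $h$ a prefix of $o$, and with $g^\pm$ the rest of $o$ followed by $1$ or $0$. It shows that every $\varphi_x$ has slope at least $-2\varepsilon$, and that $|\varphi_x-\varphi_{x'}\circ\varphi_{x''}|\le C\varepsilon$.

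Call $\psi$ *admissible* if its slopes lie in $[0,1]$ and $\psi_i(o_i)=\mathrm{id}$. Its residual $w_x=\varphi_x-\psi_x$ then satisfies

$$|w_x|\le C\varepsilon+12|w_{x'}|+\operatorname{slope}(\psi_{x'})\,|w_{x''}|.\tag{5}$$

Define the *cost* $c(x)=\sum_i|\psi_i(x_i)-\mathrm{id}|$. It bounds $|\psi_x-\mathrm{id}|$. We show by induction on $N$ that some admissible $\psi$ satisfies

$$|w_x|\le\Delta\,(\delta+c(x))\quad\text{for all }x.\tag{6}$$

The case $N=0$ is trivial. For the inductive step, obtain $\psi_2,\dots,\psi_N$ from the words with $x_1=o_1$.

The *direct estimate* of a letter $t$ at step $i$ is the map $\varphi$ of the word $o$ with $t$ substituted at $i$, with its slope raised to zero if negative. Use direct estimates for $\psi_1$. By (5),

$$|w_x|\le2\Delta\,(\delta+c(x)).\tag{7}$$

Steps 1–3 correct $\psi$ so as to remove the factor $2$.

*Step 1: a cut inequality.* Let $z_0\in\{1/3,2/3\}$, and let $(\mu,\mu')$ be a cut pair for $\gamma\equiv1$. We claim that

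$$\mathbb E_\mu w_x(z_0)-\mathbb E_{\mu'}w_x(z_0)\le\varepsilon+C\Delta\,\mathbb E_\mu(\delta+c)^2.\tag{8}$$

Put $\bar c=\mathbb E_\mu c=\mathbb E_{\mu'}c$. If $\bar c>1/100$, then (8) follows from (7) and Jensen's inequality. So assume $\bar c\le1/100$.

Use the environment of Lemma 4.2, with $x=(\xi,y)$ and no background reward. Allow only choices that keep the total cost $c(y)$ of the chosen letters at most $1/100$. The letters of $o$ are always allowed.

Let $b_x$ be the slope of $\psi_x$. Let $\bar\varphi_y,\bar\psi_y,\bar w_y,\bar b_y$ denote averages over an independent copy of $\xi$. Put $\omega(x)=\delta+c(x)+\bar c$.

For allowed $y$, both $\bar\varphi_y$ and $\bar\psi_y$ are within $2(\delta+c(y)+\bar c)\le0.06$ of the identity. So the points

$$z(y)=\bar\varphi_y^{-1}(z_0),\qquad z'(y)=\bar\psi_y^{-1}(z_0)$$

lie in $[0,1]$, and $|z(y)-z_0|\le3\omega(x)$.

Let the last letter be Bernoulli with mean $z(y)$. Every Markov policy has $\varphi$-value $z_0$, so every policy has $\mathbb E\,\varphi_x(z(y))\le z_0+\varepsilon$.

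If the mean is $z'(y)$ instead, every Markov policy has $\psi$-value $z_0$. Both $\psi$ and $-\psi$ are returns, so every policy has $\mathbb E\,\psi_x(z'(y))=z_0$.

Subtract, and use the identity $\bar b_y\,(z(y)-z'(y))=-\bar w_y(z(y))$. For every policy,

$$\mathbb E\Big[w_x(z(y))-\frac{b_x}{\bar b_y}\,\bar w_y(z(y))\Big]\le\varepsilon.$$

By (7), both $|w_x|$ and $|\bar w_y|$ are at most $2\Delta\omega(x)$. Also $|b_x/\bar b_y-1|\le3\omega(x)$. Therefore

$$\mathbb E\,[w_x(z_0)-\bar w_y(z_0)]\le\varepsilon+C\Delta\,\mathbb E\,\omega(x)^2.$$

Apply this to the policy that samples according to $\mu$ until a choice would exceed the allowed cost, and chooses $o$ from then on. Its outcome is a subword of a sample $x\sim\mu$, and differs from $x$ only if $c(x)>1/100$. On that event the integrand changes by at most $C\Delta\omega(x)\le100C\Delta\omega(x)^2$.

So the last display also holds under $\mu$, with a larger constant. Since $\mathbb E_\mu\bar w_y=\mathbb E_{\mu'}w_x$ and $\mathbb E_\mu\omega^2\le4\,\mathbb E_\mu(\delta+c)^2$, we obtain (8).

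*Step 2: the residual is nearly additive.* Let $\mathcal X=\{x:c(x)\le\delta\}$, and let $P$ be supported on $\mathcal X$. Under any $P^{\mathcal C}$, the cost is a sum of independent block costs in $[0,\delta]$ with total mean at most $\delta$. Its second moment is therefore at most $2\delta^2$.

By (8), Lemma 4.3 applies to $x\mapsto w_x(z_0)$ with $m^*\le\varepsilon+CD\delta$. Thus two distributions on $\mathcal X$ with the same marginals give this function expectations that differ by at most $23d\,(\varepsilon+CD\delta)\le C\kappa D$.

By linear programming duality, $w_x(z_0)$ is within $C\kappa D$ of an additive function on $\mathcal X$. Use $w_o=0$, and interpolate between the two values of $z_0$. This gives affine maps $f_i(t)$ with $f_i(o_i)=0$ and

$$\Big|w_x-\sum_if_i(x_i)\Big|\le C\kappa D\quad\text{on }\mathcal X.\tag{9}$$

The set $\mathcal X$ is closed under subwords, and $|w|\le4D$ on it. Apply (9) to the subwords on which a given coefficient of $f_i(x_i)$ has a given sign. This yields $\sum_i|f_i(x_i)|\le CD$ on $\mathcal X$.

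*Step 3: correction.* For letters of cost at most $\delta$, put $\chi_i(t)=\psi_i(t)+f_i(t)$. For $x\in\mathcal X$, every partial composition of the $\psi_i(x_i)$ and $\chi_i(x_i)$ is within $C\delta$ of the identity. Replacing one factor at a time gives

$$\Big|\chi_x-\psi_x-\sum_if_i(x_i)\Big|\le C\delta D.$$

Hence $|\varphi_x-\chi_x|\le C\kappa D$ on $\mathcal X$.

The slopes of the $\chi_i(t)$ are positive but may exceed $1$. Given $x\in\mathcal X$, take the subword of letters whose slopes exceed $1$. Its map $\varphi$ has slope at most $1$, so the excesses sum to at most $C\kappa D$.

Let $\psi'_i(t)$ be $\chi_i(t)$ with its slope capped at $1$. For letters of cost above $\delta$, let $\psi'_i(t)$ be the direct estimate. Then $\psi'$ is admissible. Its residual $w'$ is at most $C\kappa D$ on $\mathcal X$ and on words that differ from $o$ in one letter.

Greedily split any $x$ into consecutive pieces, each of which has cost at most $\delta$ or is a single letter. Two adjacent pieces together cost more than $\delta$, so there are at most $1+2c(x)/\delta$ pieces. Removing them from the left with (5) gives

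$$|w'_x|\le C\kappa\Delta\,(\delta+c(x)).$$

The new cost $c'$ differs from $c$ by at most $CD$ on each piece in $\mathcal X$. On any other piece, of cost $c_0$, it differs by at most $2\varepsilon+2\Delta(\delta+c_0)$, by (7). So $|c'(x)-c(x)|\le C\Delta(\delta+c(x))$. For small $\kappa$ this gives $\delta+c\le2(\delta+c')$, and $\psi'$ satisfies (6). The induction is complete.

*Step 4: removing the cost.* Take $\psi$ satisfying (6), and suppose $\psi_x$ has slope at least $1/4$. The slopes of its letters then contribute at most $\log4<2$ to $c(x)$.

Let $R$ be the sum of the positive intercepts of its letters. On the subword of these letters, $\psi$ sends $0$ to at least $R/4$. By (6), $R/4\le4+\Delta(\delta+2+R)$, so $R\le C$. Negative intercepts are handled in the same way.

Thus $c(x)\le C$ and $|w_x|\le C\Delta$ for such words. The same holds for a single letter, whose intercept $r$ satisfies $|r|\le4+\Delta(\delta+1+|r|)$.

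Split any other word just after the first letter at which the accumulated slope drops below $1/4$. By (5), the left part has residual at most $C\Delta$. By (5) again, $|w_x|\le C\Delta+\frac14\max|w|$. Hence $\max|w|\le C\Delta=O(\varepsilon d^2)$. ∎

## C. Proofs for the Streak Goal

Fix an environment. Throughout, $k$ is a uniformly random step, independent of everything else. A policy is *frozen* on a set $F$ of states if its action distribution at each $s\in F$ depends only on $s$.

Define the *free streak* $\ell^F_k$ to be $0$ if $s_k\in F$. Otherwise it is the largest $b<k$ such that $x_i=1$ and $s_i\notin F$ for all $k-b\le i<k$.

The following lemma, proved after the theorem, makes long streaks memoryless while barely disturbing short ones.

**Lemma C.1.** *Let $K\ge2$, $B$ and $n$ be powers of two with $KB\le n$, and divide the steps into blocks of length $B$. Let $\pi$ be frozen on $F$. Put $p=\Pr_\pi(\ell^F_k\ge KB)$ and $\eta=CK^{-1/6}$. There is a random pair $(\pi',F')$, taking finitely many values, with the following properties. Probabilities include the draw of the pair.*

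1. *The set $F'$ is disjoint from $F$. The policy $\pi'$ is frozen on $F\cup F'$ and agrees with $\pi$ on $F$.*
2. *Each $(s_i,a_i)$ has the same law as under $\pi$.*
3. *With probability at least $p-\eta$, all states in the block of $k$ lie in $F'$, and all its letters except possibly the last are $1$.*
4. *For $1\le b\le B/K$, we have $\Pr_{\pi'}(\ell_k^{F\cup F'}\ge b)\ge\Pr_\pi(\ell^F_k\ge b)-p-\eta$.*

**Proof of Theorem 6.1.**

*Memory.* Fix any policy $\pi$. Let $K$ be the least power of two that is at least $(\log n)^{12}$. Put $W_j=K^{2j+1}$, and let $J$ be the largest integer with $W_J\le n$. Then $J\le\log n$ and $J^2\eta\le C$.

Start with $F=\emptyset$. For $j=J,\dots,1$, apply Lemma C.1 with $B=K^{2j}$, conditionally on the earlier draws, and add $F'$ to $F$. Let $p_j$ be the average value of $p$ at stage $j$, and let $E_j$ be the event in property 3.

Finally, replace each resulting policy by the Markov policy with the same conditional law of $a_i$ given $s_i$. By induction on $i$, this preserves the law of each $(s_i,a_i)$ (Derman and Strauch, 1966). We obtain a mixture of Markov policies that earns the same expected undiscounted background reward as $\pi$, and has the same law of $x_n$.

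Iterating property 4 gives

$$\sum_{j\ge i}p_j\ge\Pr_\pi(\ell_k\ge W_i)-J\eta\qquad(1\le i\le J).$$

Also $\log(1+\ell_k)\le\big(3+2\sum_{i=1}^J\mathbf 1[\ell_k\ge W_i]\big)\log K$. Hence

$$\mathbb E_\pi u_{\rm str}\le2\log K\sum_jj\,p_j+C\log K.$$

Given the draws through stage $j$, the probability of $E_j$ depends only on the state laws at the starts of blocks and on the frozen actions. All later stages preserve both. So $\Pr(E_j)\ge p_j-\eta$ in the final mixture.

The events $E_j$ are disjoint, because their sets $F'$ are. Given $E_j$, the step $k$ is uniform in its block of length $B=K^{2j}$. The conditional mean of $\log(1+\ell_k)$ is therefore at least $\frac1B\log B!\ge2j\log K-1$. The mixture thus earns at least

$$2\log K\sum_jj\,p_j-C\log K.$$

Since $\log K=O(\log\log n)$, this proves both bounds on the value of memory.

*Undiscounted rewards.* The two lotteries of Example 1 have equal marginals. The constant one has $u_{\rm str}$-value at least $\frac12(\log n-1)$, and the alternating one at most $\frac12\log2$. Hence $\operatorname{err}_1(u_{\rm str})\ge\frac12\log n-1$.

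*Arbitrary discounts.* Put $\lambda=\log n$, and suppose $\operatorname{err}(u^*)<1/505$. Then some return $G$ is uniformly within $\lambda/10$ of $u_{\rm str}+100\lambda x_n$. Since $u_{\rm str}$ does not depend on $x_n$,

$$\Gamma_n(x)\,\big(r_n(1)-r_n(0)\big)\in[99.8\lambda,\,100.2\lambda]\quad\text{for all }x.$$

So all discounts are positive, and each ratio $\Gamma_i(x)/\Gamma_i(0^n)=\Gamma_n(x_{<i}0\cdots0)/\Gamma_n(0^n)$ lies in $[0.995,1.005]$.

Let $\beta_i$ be the change in $G$ when letter $i$ of $0^n$ is set to $1$. Changing the letters from left to right gives

$$G(x)-G(0^n)=\sum_ix_i\,\beta_i\,\Gamma_i(x)/\Gamma_i(0^n).$$

On words with $x_n=0$ we have $\operatorname{osc}G\le1.2\lambda$. Comparing the word that selects the positive $\beta_i$ with the word that selects the negative ones gives $\sum_{i<n}|\beta_i|\le1.21\lambda$. So $G$ is within $0.01\lambda$ of an additive function on these words. It follows that $\operatorname{err}_1(u_{\rm str})\le0.22\lambda$, which is false for large $n$. ∎

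**Proof of Lemma C.1.** There are $N=n/B\ge K$ blocks. For a history $H$ ending in a state, let the *mark* $z(H)$ be $1$ if its free streak is at least $KB$, and $0$ otherwise. Along any history the mark changes at most $2N/K$ times.

Put $\alpha=K^{-2/3}$ and $\theta_0=0$. Let $\theta_j=(1-\alpha)\theta_{j-1}+U_j$, where the $U_j$ are independent and uniform on $[-\frac12,\frac12]$. Then $|\theta_j|\le1/\alpha$ and $\mathbb E|\theta_j|\le\alpha^{-1/2}$.

*Construction.* The agent keeps a virtual history $H$ that ends in the true state $s$. All laws below are averaged over $\theta$. Each step of block $j$ has three stages.

- **Sort.** Choose thresholds $\zeta(s)\in[-\infty,\infty]$ with $\Pr(\theta_j>\zeta(s)\mid s)=\Pr(z(H)=1\mid s)$. This is possible because $\theta_j$ has no atoms. Take $\zeta(s)=\infty$ if $s$ is never marked. Put $s$ in $F'$ when $\theta_j>\zeta(s)$. A *mismatch* occurs if $z(H)\ne\mathbf 1[s\in F']$. Given $s$, the two kinds of mismatch are equally likely. On a mismatch, redraw $H$ from its law given $s$ and a mismatch of the other kind.
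- **Forget.** If now $z(H)=1$, redraw $H$ from its law given $s$ and $z(H)=1$.
- **Act.** Draw an action from $\pi(\cdot\mid H)$, and append the true transition to $H$.

The first two stages preserve the law of $H$. So $H$ always has the law of a history of $\pi$, which gives property 2.

The policy depends on $\theta$ only through $F'$. On $F'$, forgetting makes the action law depend only on $s$. States of $F$ are never marked, and there the agent follows $\pi$. Conditioning on the true history turns the construction into an ordinary policy with the same frozen actions. This gives property 1.

*Most blocks are clean.* Call a block *clean* if it contains no mismatch and the mark is constant on it.

Consider a companion process $(H,\vartheta)$, with $\vartheta$ in the role of $\theta_j$. It evolves in the same way, except that on a mismatch it keeps $H$ and redraws $\vartheta$, from its law given $s$ and a mismatch of the other kind.

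In both processes, a mismatch results in an independent pair: a history from one kind of mismatch and a number from the other. By induction, $(H,\vartheta)$ and $(H,\theta_j)$ have the same law at every stage. From the start of a block they have the same dynamics until the first mismatch. So each block is clean with the same probability in both.

In the companion process, $H$ evolves without reference to $\vartheta$, and its mark changes only in the Act stage. The expected number of changes is at most $2N/K$.

Let $q_j$ be the probability that the mark is constant on block $j$ and a mismatch occurs there. Let $V_j$ be the expected total distance that $\vartheta$ moves in the Sort stages of block $j$. We claim that

$$V_j\ge q_j^2/2.\tag{10}$$

Condition on the path of $H$ through the block. The initial value $\vartheta_0$ has conditional density at most $1$, because $U_j$ is independent of this path and of the past.

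Suppose the mark is always $1$, and let $\zeta^*$ be the largest threshold on the path. A mismatch occurs exactly when $\vartheta_0\le\zeta^*$, and then $\vartheta$ moves at least $\zeta^*-\vartheta_0$. If this has conditional probability $q$, the density bound makes the expected distance at least $q^2/2$. The case of mark $0$ is symmetric. Jensen's inequality gives (10).

Now follow the potential $\mathbb E[\vartheta\,z(H)]$, which stays in $[-1/\alpha,1/\alpha]$.

- Sorting moves $\vartheta$ up on marked histories and down on unmarked ones, and preserves its law. So it raises the potential by half the expected distance moved.
- Forgetting leaves the potential unchanged.
- Changes of mark lower it by at most $2N/(K\alpha)$ in total.
- Each update of $\vartheta$ between blocks lowers it by at most $\alpha\,\mathbb E|\vartheta|\le\sqrt\alpha$.

Therefore

$$\frac12\sum_jV_j\le\frac2\alpha+\frac{2N}{K\alpha}+N\sqrt\alpha\le5NK^{-1/3}.$$

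By (10) and the Cauchy–Schwarz inequality, the average of the $q_j$ is at most $CK^{-1/6}$. Adding $2/K$ for changes of mark, the block of $k$ fails to be clean with probability at most $CK^{-1/6}$.

*Properties 3 and 4.* The virtual history at step $k$ is marked with probability $p$. If its block is also clean, then the mark is $1$ throughout. All states of the block then lie in $F'$, and all its letters except possibly the last are $1$. This is property 3.

The virtual free streak at step $k$ lies in $[b,KB)$ with probability $\Pr_\pi(\ell_k^F\ge b)-p$. Suppose also that the block is clean, and that $k$ is at least $b$ steps past its start. The latter fails with probability at most $1/K$. The mark is then $0$ throughout the block, so no state of the block lies in $F'$ and $H$ is never redrawn there. The last $b$ virtual steps are thus true steps, and $\ell_k^{F\cup F'}\ge b$. This is property 4. ∎
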